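# Gene order parsimony can need exponentially many genes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard criterion for gene-order data selects the tree that explains the observed genomes with the fewest inversions. We study how many genes it needs when genomes evolve by uniformly random inversions and every edge carries between $f$ and $g$ inversions per gene. For a fixed number $n\ge4$ of taxa and fixed $g>1/2$, the worst-case answer is $\exp(\Theta(1/f))$ as $f\to0$. Simply counting shared adjacencies needs only $O(1/f)$ genes.

The cause is a form of long branch attraction, of strength $N/\log N$ on $N$ genes. It also affects random instances. On a large complete binary tree with independent uniform edge lengths in $[0,1]$, parsimony fails with high probability for all large $N\le\exp(n^{1/9})$, although polynomially many genes determine the tree.

Approximate recovery is much cheaper. For any fixed $f$, $g$ and $\epsilon>0$, $O(\log n)$ genes put every most parsimonious tree within $\epsilon n$ bisection-and-reconnection moves of the truth, with high probability. All of these results also hold for the double-cut-and-join score.

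**Keywords:** phylogeny, gene order, maximum parsimony, long branch attraction

## 1 Introduction

There are so many possible gene adjacencies that separate lineages seldom create the same one. Gene order might therefore seem safe from the convergent changes that mislead parsimony on DNA [9]. Programs such as GRAPPA [16] and MGR [4] search for the tree that requires the fewest rearrangements.

Adkins, Fakcharoenphol and Rao [1] proposed a polynomial time alternative that learns ancestral adjacencies and uses $O(\log n)$ genes when edges are short. Their objection to parsimony was its running time. In this paper we grant parsimony unlimited time and ask how much data it needs. When some edges are long, it can need exponentially more than an elementary polynomial time method.

### 1.1 Background

Each of the $N$ genes has two *extremities*. Let $\Omega$ be the set of all $2N$ extremities, and let $\Gamma$ be the set of *gene edges*, which join the two extremities of each gene. A *matching* is a perfect matching of $\Omega$, and its edges are *adjacencies*. The *chromosomes* of a matching $A$ are the cycles of $A\cup\Gamma$. A *genome* is a matching with one chromosome, that is, a signed circular gene order.

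A *2-break* cuts two adjacencies and rejoins their ends differently. An *inversion* is a 2-break that takes a genome to a genome. Each pair of adjacencies of a genome supports exactly one inversion.

Let $c(A,B)$ be the number of cycles of $A\cup B$, where a common edge counts as a cycle. The 2-break, or double-cut-and-join (DCJ), distance is $d(A,B)=N-c(A,B)$ [19]. The inversion distance between genomes satisfies $d_{\rm inv}\ge d$.

We use the Nadeau–Taylor model as in [1]. The model tree $T$ is binary with $n$ leaves. An edge $e$ of *length* $D(e)$ carries $D(e)N$ independent uniformly random inversions. By renaming genes, we may take the root genome to be uniform. The process is then reversible, so any vertex can serve as the root. We observe the leaf genomes $L$.

A *labeling* $M$ of a tree puts a matching $M_v$ on each vertex. Its length is $\ell(M)=\sum_{uv}d(M_u,M_v)$. The *DCJ score* ${\rm MP}_{T'}$ of a binary tree $T'$ is the least length of a labeling with leaves $L$. The *inversion score* ${\rm MP}^{\rm inv}_{T'}\ge{\rm MP}_{T'}$ is defined in the same way, using genomes and $d_{\rm inv}$. A tree is *most parsimonious* if it minimizes the score. Our results on most parsimonious trees hold for either score.

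### 1.2 Our Approach

Two long branches look unrelated, but their breakpoint graphs together contain order $N/\log N$ disjoint cycles of logarithmic length. If the branches are joined, the ancestor between them can be rewired along each such cycle to save one operation. This accidental saving outweighs true edges that carry much fewer than $N/\log N$ inversions.

We then show that accidental savings are never of larger order. With high probability, the log-likelihood of the data determines the parsimony score of the true tree up to $O(nN/\log N)$. A tree with a competitive score must then trace almost every adjacency to its true origin, since otherwise the data could be compressed too well.

### 1.3 Related work

Felsenstein [9] discovered long branch attraction for sequences, where it persists at every sequence length. For gene order we find a zone of attraction that shrinks, but only like $1/\log N$. Tuffley and Steel [18] related parsimony to likelihood for independent characters. Logarithmic data bounds for sequences [5, 15] rely on learning ancestral states, and [1] carries that idea over to gene order.

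Berestycki and Durrett [3] found the asymptotic distance between two genomes. We use their coupling with a random graph in Lemma 4. Jamshidpey and Sankoff [13] studied the median score of several genomes, and Haghighi and Sankoff [11] observed that medians of random genomes lie near an input genome. Gurau, Joos and Sudakov [10] showed that no matching forms more than $N+O(N/\log N)$ cycles in total with a fixed number of uniform random matchings. Their bound and our encodings use similar counting. Proposition 2 shows that a gain of order $N/\log N$ really occurs, for evolved genomes and with inversions.

We also borrow region growing from Leighton and Rao [14], short quartets from Erdős, Steel, Székely and Warnow [7], and random cluster partitions from Mossel and Steel [17]. Lemma 11 uses the classical tree–cotree decomposition of a surface. We know of no earlier bound on the number of genes that rearrangement parsimony needs.

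## 2 Framework and Main Results

### 2.1 The results

**Theorem 1.** *For $1/2<\tau\le g$ there is $\kappa>0$ with the following property. Suppose that $\{1,2\}$ and $\{3,4\}$ are cherries of $T$, and that the edges at leaves 1 and 3 have lengths in $[\tau,g]$. Suppose that leaves 2 and 4, and some fifth leaf if $n>4$, lie within distance $\kappa/\log N$ of the neighbor of leaf 1. Then $T$ is not most parsimonious, with probability $1-o(1)$ as $N\to\infty$, uniformly in the rest of the tree. If $n=4$, parsimony returns $13|24$ with probability $1-o(1)$.*

In the next three statements, all edge lengths lie in $[f,g]$, where $0<f\le1$.

**Theorem 2.** *There is $C=C(g)$ such that, if $\log N\ge n^C/f$, then $T$ is the unique most parsimonious tree with probability at least $1-1/N$.*

An *agreement forest* of $T$ and $T'$ is a partition of the taxa whose parts induce the same topologies in both trees and span vertex-disjoint subtrees in each. The least number of parts, minus one, is the tree bisection and reconnection distance [2].

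**Theorem 3.** *For every $\epsilon>0$ there is $C=C(f,g,\epsilon)$ such that, if $N\ge C\log n$, then with probability at least $1-1/n$ every most parsimonious tree has an agreement forest with $T$ that has at most $\epsilon n+1$ parts.*

For comparison, consider the following *counting method*. For each pairing of four taxa, count the extremities that have one partner in both taxa of the first pair, and a different partner in both taxa of the second. Return the pairing with the largest count.

**Proposition 1.** *If four taxa span $h$ edges of $T$, the counting method errs on them with probability at most $C^h/(fN)$, where $C=C(g)$.*

**Corollary 1.**

(a) *Fix $n\ge4$ and $g>1/2$. Let $N^*$ be the least number of genes from which onward parsimony recovers every tree with lengths in $[f,g]$ with probability at least $0.9$. Then $N^*=\exp(\Theta(1/f))$ as $f\to0$. The counting method needs $O(1/f)$ genes.*

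(b) *Give the edges of the complete binary tree independent uniform lengths in $[0,1]$, rounded up to multiples of $1/N$. If $n,N\to\infty$ with $N\le\exp(n^{1/9})$, then $T$ is not most parsimonious with probability $1-o(1)$. The counting method succeeds with probability $1-o(1)$ once $N\ge n^C$, for an absolute constant $C$.*

*Proof.* (a) Apply Theorem 1 at $N=\lfloor\exp(\kappa/(4f))\rfloor$, to a tree in which the required leaves are at most three shortest edges from the neighbor of leaf 1. Theorem 2 and Proposition 1 give the upper bounds.

(b) Take $\tau=2/3$ and $g=1$. A clade of eight leaves meets the hypothesis of Theorem 1 if two specified edges are long and eight specified edges are short. This has probability $\Omega(\log^{-8}N)$, independently for the $n/8$ clades, so some clade qualifies with probability $1-o(1)$. Also with probability $1-o(1)$, all lengths exceed $n^{-2}$. Now apply Proposition 1 to every quartet, with $h\le4\log_2n$. ∎

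### 2.2 Counting matchings

From here on, $C$ denotes a large constant that depends only on $g$, and on $\tau$ in Section 3. Its value may change from line to line. We assume that $N$ is large.

An *arc* of a genome $G$ is a path in $G\cup\Gamma$. Let $h(G,G')$ be the largest number of disjoint arcs of $G$, each of which joins the two ends of an edge of $G'\setminus G$.

Hannenhalli and Pevzner [12] proved that $d_{\rm inv}-d$ equals the number of hurdles, plus one in the case of a fortress. All hurdles but at most one occupy disjoint intervals of $G$, and each contains an edge of $G'\setminus G$. Hence

$$d_{\rm inv}(G,G')\le d(G,G')+h(G,G')+2.\tag{1}$$

Our counting arguments describe matchings by *listing* some of their edges. The number of sets of at most $j$ disjoint pairs in $\Omega$ is at most

$$\sum_{i\le j}\binom{2N}{2i}(2i-1)!!\le4^NN^j.$$

There are at most $N^N$ matchings and at least $N!\ge(N/e)^N$ genomes.

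Given $A$, we can describe $B$ by listing all but one of its edges on each cycle of $A\cup B$. The omitted edge joins the ends of the remaining path. So at most $4^NN^j$ matchings lie at distance $j$ from $A$. On any tree with at most $2n$ vertices, it follows that

$$\sum_MN^{-N-\ell(M)}\le C^{nN}.\tag{2}$$

**Lemma 1.** *At most $(g+1)N$ random inversions take a genome $A$ to a given $B$ with probability at most $C^NN^{-d(A,B)}$. Hence, if all lengths are at most $g+1$, the true labeling equals $M$ with probability at most $C^{nN}N^{-N-\ell(M)}$.*

*Proof.* The probability under $k$ inversions is at most $2^k$ times the probability under $k$ uniformly random 2-breaks. The latter walk is invariant under the $2^NN!$ permutations of $\Omega$ that preserve $A$.

A permutation that also preserves $B$ is determined by the image of one point from each cycle of $A\cup B$. If the cycles have $2m_1,\dots,2m_c$ points, there are at most $c!\prod_i2m_i\le N^c2^N$ such permutations. The orbit of $B$ therefore has size at least $e^{-N}N^{N-c}$, and the walk gives each of its elements the same probability. ∎

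The next lemma lets us treat the gene edges as independent of the adjacencies, at an exponential price.

**Lemma 2.** *Let $\mathcal E$ be a property of pairs $(\Gamma,M)$ that is invariant under permutations of $\Omega$. Suppose that, for every labeling $M$, it holds with probability at most $q$ when $\Gamma$ is a uniformly random matching. Then for the actual $\Gamma$,*

$$\sum_{M:\,\mathcal E(\Gamma,M)}N^{-N-\ell(M)}\le C^{nN}q.$$

*Proof.* The sum is the same for every matching $\Gamma$. Average over $\Gamma$ and use (2). ∎

It is convenient to keep the adjacencies in $N$ *slots*. An inversion picks a uniformly random pair of slots and stores its two new adjacencies there.

**Lemma 3.** *Suppose that all lengths lie in $[f,g]$. There is $\gamma=\gamma(g)\in(0,1)$ such that the following holds. Let $E_0,E_1$ be disjoint sets of $m$ edges of $T$ in total, and let $\delta=\gamma^mf^{|E_1|}$. Except with probability $Cme^{-\gamma\delta N}$, at least $\delta N$ extremities keep their partner across every edge of $E_0$ and change it across every edge of $E_1$.*

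*Proof.* Expose the edges from the root outward. Before an edge is exposed, let $S$ be the set of extremities that qualify so far. They occupy $j\ge|S|/2$ slots.

Each slot is untouched on this edge with probability between $e^{-4g}$ and $1-f/2$. These events are negatively associated, so Chernoff bounds apply [6]. Thus at least $e^{-4g}j/2$ of the slots are untouched, except with probability $e^{-\Omega(j)}$. At least $fj/4$ are touched, except with probability $e^{-\Omega(fj)}$.

An inversion creates a given adjacency with probability at most $1/\binom N2$. So the number of inversions that restore an adjacency of the parent genome is dominated by a binomial variable of bounded mean. They restore more than $fj/8$ adjacencies with probability at most $Ce^{-\Omega(fj)}$.

Hence an edge of $E_0$ retains a fraction $\gamma$ of $S$, and an edge of $E_1$ retains a fraction $\gamma f$, with the stated total failure probability. ∎

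*Proof of Proposition 1.* Let $E_0$ consist of the two paths of the true pairing, and let $E_1$ be one edge that separates them. By Lemma 3, the true count is at least $\gamma^hfN$, except with probability $C^h/(fN)$.

An extremity counted for a wrong pairing has two partners whose paths overlap. So one of the two adjacencies is created again after it has already appeared in the spanned subtree. There are $O(hN)$ inversions, and each recreates an earlier adjacency with probability $O(h/N)$. The wrong counts thus have mean $O(h^2)$, and Markov's inequality finishes the proof. ∎

## 3 Attracting Long Branches

In this section we prove Theorem 1. "With high probability" means with probability $1-o(1)$ as $N\to\infty$.

**Proposition 2.** *Fix $1/2<\tau\le g$. Let $A$ and $B$ evolve independently from a genome $O$, each by between $\tau N$ and $(g+1)N$ inversions. There is $\kappa_0>0$ such that, with high probability, some genome $X$ satisfies*

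$$\sum_{G\in\{O,A,B\}}d_{\rm inv}(G,X)\le d(O,A)+d(O,B)-\kappa_0N/\log N.$$

*Proof of Theorem 1.* Let $O$ be the genome next to leaf 1, and let $A$ and $B$ be the genomes at leaves 1 and 3. Put $\kappa=\kappa_0/6$ and $t=\kappa N/\log N$. Let $S_0$ be the score of the tree that $T$ induces on the taxa other than 1–4, with $S_0=0$ if $n\le5$.

The two cherries are edge-disjoint from the subtree spanned by the other taxa. By the triangle inequality, the score of $T$ is at least

$$S_0+d(O,A)+d(O,B)-2t.$$

If $n=4$, the same bound holds for $14|23$.

Now join leaves 1 and 3 to a vertex labeled $X$. Connect that vertex to leaves 2 and 4 through vertices labeled $O$. If $n>4$, attach this subtree next to the fifth leaf, in an optimal labeling of the remaining tree. The resulting tree has score at most

$$S_0+d(O,A)+d(O,B)-6t+3t,$$

which is smaller. ∎

### 3.1 Rewiring along long cycles

Let $s=\lceil\log^2N\rceil$. A cycle of $O\cup A$ or $O\cup B$ is *long* if it has more than $s$ edges of $O$.

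**Lemma 4.** *There is $\lambda>0$ such that, with high probability, at least $2\lambda N$ edges of $O$ lie on long cycles of both $O\cup A$ and $O\cup B$.*

*Proof.* Identify the slots with the edges of $O$, and join two slots whenever an inversion on the way to $A$ picks them. At all times, each cycle formed by $O$ and the current genome lies within one component of this random graph.

Call a cycle a *fragment* if it is not long and does not fill its component. An inversion across two cycles merges them and cannot increase the number of fragments. An inversion within one cycle increases that number only if it splits off a cycle that is not long. This has probability at most $2s/(N-1)$. So the expected final number of fragments is $O(s)$.

Since $\tau>1/2$, the final graph has a component of linear size with high probability [8]. All but $s^3$ of its slots then lie on long cycles, with high probability. The same holds for $B$. Given their sizes, the two largest components are independent uniform sets of slots, so their intersection has linear size. ∎

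A *frame* consists of a direction for every cycle of $O\cup A$ and $O\cup B$, together with a set $U$ of $u=\lceil\lambda N\rceil$ edges of $O$. Each edge of $U$ must lie on long cycles of both graphs and receive the same direction from both. A frame exists with high probability: choose any directions, and reverse those of $O\cup B$ if necessary.

Write $v\in U$ as a directed edge from $v^-$ to $v^+$. Let $\alpha(v)$ be the next element of $U$ along its cycle in $O\cup A$, and let $\beta(v)$ be the next along its cycle in $O\cup B$. Both $\alpha$ and $\beta$ are permutations of $U$.

**Lemma 5.** *Let $\sigma$ be a permutation of $Y\subseteq U$ with $k$ cycles. Suppose that each $\sigma(v)$ is the next element of $Y$ after $v$ along $O\cup A$ or along $O\cup B$. Obtain $X_\sigma$ from $O$ by replacing the edges of $Y$ with the edges $v^+\sigma(v)^-$. Then*

$$\sum_{G\in\{O,A,B\}}d(G,X_\sigma)\le d(O,A)+d(O,B)-k+2N/s.$$

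*Proof.* We have $c(O,X_\sigma)=N-|Y|+k$. For each $v\in Y$, the path from $v^+$ to $\sigma(v)^-$ and the new edge form a cycle of $A\cup X_\sigma$ or of $B\cup X_\sigma$. These $|Y|$ cycles are distinct. All cycles of $O\cup A$ and $O\cup B$ that are not long also survive, and there are at most $2N/s$ long ones. Adding the cycle counts gives the claim. ∎

### 3.2 Finding many cycles

Let $\mathcal D$ be the digraph on $U$ with the $2u$ arrows $v\to\alpha^2v$ and $v\to\beta^2v$. We use double steps because their midpoints will later let us merge chromosomes at no cost.

**Lemma 6.** *There is $\eta\in(0,1)$ such that, with high probability, no frame has a coloring of $U$ with at most $2/\eta$ colors, each used at most $2\eta u$ times, in which at most $u/4$ arrows join different colors.*

*Proof.* Fix $O$. There are at most $2^N(2/\eta)^u$ choices of $U$ and its coloring.

Describe $A$ by giving the first directed $O$-edge and the length of every cycle of $O\cup A$, in at most $C^N$ ways. Then give the other $d(O,A)$ directed $O$-edges in the order in which they are traversed, each in at most $2N$ ways.

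Call an edge *cheap* if it lies in $U$, at least two elements of $U$ precede it on its cycle, and it has the color of the second most recent one. After specifying which steps are cheap, we have at most $2N\cdot2\eta$ choices for each of them. Describe $B$ in the same way.

In total there are at least $2u-u/4-4N/s\ge3u/2$ cheap steps. By Lemma 1, the event in question has probability at most

$$C^N(2/\eta)^u(2\eta)^{3u/2}.$$

This tends to zero if $\eta$ is small enough. ∎

**Lemma 7.** *There are constants $\delta,K>0$ such that, on the event of Lemma 6, every $W\subseteq U$ with $|W|\le\delta u$ is avoided by a directed cycle of $\mathcal D$ of length at most $K\log N$.*

*Proof.* Suppose not. We refine an ordered partition of $U\setminus W$, starting from a single part.

Let $Z$ be a part with more than $\eta u$ elements, and pick $v\in Z$. Inside $Z$, the forward and backward balls around $v$ of radius $\rho=\lfloor\frac K2\log N\rfloor$ meet only in $v$. So one of them has at most $2|Z|/3$ elements. Say it is the forward ball, the other case being symmetric.

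Let $Z_i$ be the forward ball of radius $i$. For large $K$, some $i<\rho$ satisfies

$$|Z_{i+1}|\le N^{1/\rho}|Z_i|\le(1+3/K)|Z_i|.$$

All in-degrees are two, so at most $6|Z_i|/K$ arrows go from $Z_i$ to $Z\setminus Z_i$. Replace $Z$ by these two sets, ordered so that those arrows point backward, and charge the arrows equally to the elements of $Z_i$. Each element is charged at most $1+\log_{3/2}(1/\eta)$ times before all parts have size at most $\eta u$.

Append the elements of $W$ as singletons. If $\delta=\eta/32$ and $K$ is large, at most $\eta u/8$ arrows now point backward.

Group consecutive parts into color classes of size between $\eta u$ and $2\eta u$, except that the last may be smaller. There are at most $1/\eta$ boundaries between classes. Since $\alpha^2$ and $\beta^2$ are permutations, each boundary is crossed equally often in the two directions. So at most $u/4$ arrows join different colors, contradicting Lemma 6. ∎

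A *scheme* is a permutation $\sigma$ of a set $Y\subseteq U$, with each step $v\to\sigma(v)$ marked as an application of $\alpha$ or of $\beta$, together with a set of *hinges* in $Y$. We require that:

- the two steps at a hinge have the same mark;
- no step has hinges at both ends;
- each cycle has at most two steps that meet no hinge.

For given $O,A,B$, there are at most $C^N$ frames and schemes.

**Corollary 2.** *On the event of Lemma 6, every $W_0\subseteq U$ with $|W_0|\le\delta u/6$ is avoided by a scheme with exactly $k=\lfloor\delta u/(12K\log N)\rfloor$ cycles.*

*Proof.* Choose the cycles one at a time. Let $W_1$ consist of $W_0$ and the elements used so far, so that $|W_1|\le\delta u/3$. Apply Lemma 7 to $W_1\cup\alpha^{-1}W_1\cup\beta^{-1}W_1$, and expand each arrow into two steps.

This gives a closed walk $v_0,v_1,\dots$ of at most $2K\log N$ steps that avoids $W_1$. Choose $i<j$ with $v_i=v_j$ and $j-i$ minimal. Take the cycle $v_i,\dots,v_j$, with hinges at the odd indices strictly between $i$ and $j$. ∎

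We *drop* a hinge $w$ by replacing $v\to w\to v'$ with $v\to v'$ and removing $w$ from $Y$. This is a 2-break on $X_\sigma$ that restores the edge $w$. After any hinges are dropped, the permutation still has $k$ cycles and still satisfies the hypothesis of Lemma 5.

### 3.3 Returning to genomes and inversions

The matching $X_\sigma$ may have many chromosomes and hurdles. We must remove them at a cost well below $k$.

A *link* is a pair $v^+w^-$ with $w\in\{\alpha v,\alpha^2v,\beta v,\beta^2v\}$. Each extremity lies in at most four links.

Fix a constant $\Lambda$, to be chosen last. A *short circuit* of $G\in\{O,A,B\}$ is a cycle with at most $s$ extremities, in which between 1 and $\Lambda$ links alternate with arcs of $G$, and each arc contains a gene edge. The ends of these links are its *corners*.

For a scheme, let $H_\sigma$ be the graph formed by $X_\sigma$, $\Gamma$ and the hinges, viewed as edges of $O$. A component is *small* if it has at most $s$ extremities.

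**Lemma 8.** *The following hold with high probability.*

(a) *For every frame there is $W_0\subseteq U$ of size $o(N)$ such that every short circuit has a corner on an edge of $W_0$.*

(b) *For every frame and scheme, the small components of $H_\sigma$ contain at most $C_1N/\log N$ hinges, where $C_1$ does not depend on $\Lambda$.*

(c) *For $G\in\{A,B\}$, at most $s^3$ edges of $O\setminus G$ have their ends joined by an arc of $G$ with at most $s$ extremities.*

*Proof.* For (a) and (b) we use Lemmas 1 and 2 on the path $A,O,B$. We may fix the frame and the scheme and take $\Gamma$ to be uniformly random, at the price of a factor $C^N$ in the failure probability.

(a) Traverse $G\cup\Gamma$ from a fixed edge of $G$, revealing one gene edge at a time. Only outcomes in which $G$ is a genome matter. Call a step *bad* if the $G$-edge that it reaches has an end joined to the previous tip by a path of the following kind. The path has at most $s$ extremities and consists of $G$-edges, earlier gene edges and at most $\Lambda$ links.

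At most $(Cs)^{\Lambda+1}$ choices are bad. So every step but the last $\sqrt N$ is bad with conditional probability at most $N^{-1/3}$. There are therefore at most $N/\sqrt{\log N}$ bad steps, except with probability $e^{-\omega(N)}$.

Consider a short circuit with no corner within distance $s$ of the starting edge. Its last revealed gene edge is the last gene edge of one of its arcs, so it leads to a $G$-edge that contains a corner. The rest of the circuit shows that this step is bad.

Thus we may let $W_0$ consist of the edges of $U$ that are near a starting edge or meet an edge reached in a bad step, for any of the three genomes $G$.

(b) The edges of $X_\sigma$ and the hinges form disjoint paths. Each path has two extremities, or four if it contains a hinge. A component of $H_\sigma$ with $j$ such paths and $i$ hinges has $j+i$ gene edges, and $j-1$ of them suffice to connect it.

So if the small components contain $z$ hinges, we can delete $z$ of their gene edges without changing the components. List the other $N-z$ gene edges. The deleted edges can then be restored in at most $s^z$ ways. This event has probability at most $C^N(s/N)^z$, which is small enough when $z\ge C_1N/\log N$ and $C_1$ is large.

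(c) Fix an edge $xy$ of $O$, and suppose that it is not in $G$ and that such an arc exists. The arc is not contained in $O\cup\Gamma$. Consider the last inversion that created one of its adjacencies. The whole arc is present just after that inversion.

If the inversion created one adjacency of the arc, its cuts were at the ends of the two pieces that it joined. If it created two, the same extremities already formed an arc from $x$ to $y$ containing both cuts. Either way, both cuts were within distance $s$ of $x$ or $y$.

This has probability $O(s^2/N^2)$ for each inversion and each edge $xy$. So the expected number of such edges is $O(s^2)$, and Markov's inequality applies. ∎

*Proof of Proposition 2.* Take a frame, the set $W_0$ of Lemma 8, and a scheme $\sigma$ with $k$ cycles that avoids $W_0$. Here $k=\Theta(N/\log N)$, with constants independent of $\Lambda$.

While some hinge has its two links on different chromosomes, drop it. This merges the two chromosomes. Let $X_1$ be the final matching. Its chromosomes are the components of the original graph $H_\sigma$. Let $y$ be their number.

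A chromosome of $X_\sigma$ inside a small component consists of links alternating with arcs of $O$. It contains at least one link, because $O$ is a genome. Its corners avoid $W_0$, so it is not a short circuit, and hence it has more than $\Lambda$ links.

All but $2k$ links of $X_\sigma$ meet a hinge. By Lemma 8(b),

$$y\le\frac{2C_1N/\log N+2k}{\Lambda}+\frac{2N}s.$$

Choose $\Lambda$ so that $y\le k/20$. Merge the remaining chromosomes by $y-1$ arbitrary 2-breaks, and call the resulting genome $X$.

For $G\in\{O,A,B\}$, consider the disjoint arcs counted by $h(G,X)$.

- At most $2N/s$ have more than $s$ extremities.
- At most $2y$ belong to edges created by the last 2-breaks.
- No other arc belongs to a link used in $X_1$, since it would form a short circuit whose corners avoid $W_0$.
- The rest belong to edges of $O\setminus G$, and Lemma 8(c) bounds their number by $s^3$.

Combining (1) with Lemma 5 gives

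$$\sum_Gd_{\rm inv}(G,X)\le d(O,A)+d(O,B)-k+9y+O(N/s)\le d(O,A)+d(O,B)-k/2.\qquad∎$$

## 4 Estimating the Parsimony Score

In this section $n\ge2$ and all lengths are at most $g$. Write $P(L)$ for the probability of the leaf data $L$.

**Theorem 4.** *With probability at least $1-e^{-nN}$, the data are* typical, *meaning that*

$$P(L)\le C^{nN}N^{-N-{\rm MP}_T(L)}.$$

We bound the probability that two independent histories have the same leaves. The main step turns any two such histories into a short labeling.

For partial matchings $P$ and $P'$, let $c(P,P')$ count the cycles of their union, ignoring paths.

**Lemma 9.** *If $(P_v)$ are partial matchings that equal the observed genomes at the leaves, then*

$$N+{\rm MP}_T\le\sum_v|P_v|-\sum_{uv}c(P_u,P_v).$$

*Proof.* Root $T$ at a leaf and complete the partial matchings from the top down. Given a matching $M_u\supseteq P_u$ and a child $v$, close each path of $M_u\cup P_v$ by joining its ends. This gives $M_v\supseteq P_v$ with

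$$d(M_u,M_v)=|P_v|-c(M_u,P_v)\le|P_v|-c(P_u,P_v).$$

Sum over the edges, and note that the root has $|P_v|=N$. ∎

Let $M$ and $M'$ be two labelings with the same leaves. The *blocks* at a vertex $v$ are the cycles of $M_v\cup M'_v$. The *pieces* at an edge $uv$ are the components of $M_u\cup M_v\cup M'_v\cup M'_u$.

Let $c_Q$ count cycles inside a piece $Q$, and let $|Q|$ be its number of extremities. The piece is *flat* if

$$c_Q(M_u,M_v)+c_Q(M_v,M'_v)+c_Q(M'_v,M'_u)+c_Q(M'_u,M_u)=|Q|+2.$$

Geometrically, these cycles are then the faces of a sphere. Let $b$ be the total number of blocks and $p$ the total number of flat pieces.

**Lemma 10.** $N+{\rm MP}_T\le b-p$.

*Proof.* Declare all blocks and all flat pieces *alive*. While some live block with more than two extremities lies in at most one live piece, kill the block and that piece, if there is one. Blocks at leaves never die. The final numbers $b_*$ and $p_*$ of live blocks and live pieces satisfy $b_*-p_*\le b-p$.

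At the end, every block of a live piece is alive. Every live block with more than two extremities lies in at least two live pieces.

Let a block $Z$ have $2m_Z$ extremities. The blocks of a piece $Q$, taken at both ends of its edge, satisfy $\sum_{Z\subseteq Q}m_Z=|Q|$. For a live piece, flatness therefore gives

$$c_Q(M_u,M_v)+c_Q(M'_u,M'_v)=2+\sum_{Z\subseteq Q}(m_Z-1).$$

Apply Lemma 9 to the restrictions of $M$ and of $M'$ to the live blocks, and add the two inequalities. With sums over live blocks, we obtain

$$2(N+{\rm MP}_T)\le2\sum_Zm_Z-2p_*-2\sum_Z(m_Z-1)=2(b_*-p_*).\qquad∎$$

**Lemma 11.** *Fix matchings $A,A'$. For matchings $B,B'$, let $p(B,B')$ be the number of flat pieces of $A\cup B\cup B'\cup A'$. Then*

$$\sum_{B,B'}N^{\,c(B,B')-p(B,B')-d(A,B)-d(A',B')}\le C^N.$$

*Proof.* Call the cycles of $A\cup B$, $B\cup B'$ and $B'\cup A'$ *faces*, of three types, and let $F$ be their number. The exponent equals $-j$, where $j=2N-F+p(B,B')$. It suffices to describe $(B,B')$ by listing $j$ edges and giving $O(N)$ further bits.

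Each edge of $B$ or $B'$ lies on two faces. In the dual graph, whose nodes are the faces, choose a rooted spanning tree for each piece. Every non-root face *owns* the edge that joins it to its parent. Call the other edges of $B$ and $B'$ *free*. A piece $Q$ with $F_Q$ faces has $|Q|-F_Q+1$ free edges.

The ends of an owned edge are connected by the rest of its owner. That path consists of edges of $A\cup A'$, free edges, and edges owned by children. By induction, $A\cup A'$ and the free edges connect each piece.

So $Q$ has at least $c_Q(A,A')-1$ free edges, and equality is exactly the definition of flatness. In each piece that is not flat, we can thus choose a *spare* free edge that is not needed for connectivity.

List the remaining free edges. There are exactly $j$ of them. For each extremity, and for each of $B$ and $B'$, record whether its edge is listed, spare or owned, and in the last case record the type of the owner.

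The listed edges determine the pieces. The records then determine the spare edges, since each piece has at most one.

To recover an owned edge, start at a recorded end and follow known edges around the face of the recorded type. Suppose that the first unknown edge reached is also recorded as owned by that type. A face owns only one edge, so we have found the other end. This procedure succeeds for any face whose children have been decoded, so it recovers all owned edges. ∎

*Proof of Theorem 4.* By Lemmas 1 and 10,

$$\sum_LP(L)^2N^{N+{\rm MP}_T(L)}\le C^{nN}\sum_{M,M'}N^{-2N-\ell(M)-\ell(M')+b-p},$$

where $M$ and $M'$ have the same leaves. Root $T$ at a leaf, and keep the agreement constraint only there. The root has at most $N^N$ labels and contributes $N$ to $b$. Summing out the edges from the bottom up with Lemma 11 bounds the right side by $C^{nN}$.

The left side is the expectation of $P(L)N^{N+{\rm MP}_T(L)}$, so Markov's inequality gives the theorem. ∎

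We next pass to inversions. We shall twice use the following *decomposition*. For $R\ge1$, there is a set $S$ of at most $2n/R$ internal vertices such that $T-S$ has at most $2|S|+1$ components, each with at most $R$ vertices. To find $S$, root $T$ at an internal vertex and repeatedly cut off a lowest vertex whose remaining subtree has more than $R$ vertices.

**Lemma 12.**

(a) *With probability at least $1-2e^{-nN}$, we have ${\rm MP}^{\rm inv}_T\le{\rm MP}_T+Cn^2N/\log N$.*

(b) *With probability at least $1-4ne^{-N}$, we have ${\rm MP}^{\rm inv}_T\le{\rm MP}_T+CnN/\sqrt{\log N}$.*

*Proof.* (a) Call a labeling *bad* if, for some edge $uv$, the graph $M_u\cup M_v\cup\Gamma$ has $\nu$ disjoint cycles that each contain a gene edge.

Given $M$ and $uv$, such a $\Gamma$ is determined by marking the edges of these cycles at each extremity, and listing all gene edges except one on each cycle. So a uniform $\Gamma$ makes $M$ bad with probability at most $2nC^NN^{-\nu}$.

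By Theorem 4 and Lemma 2, the data are typical and have a bad optimal labeling with probability at most $C^{nN}N^{-\nu}$. This is at most $e^{-nN}$ for some $\nu=O(nN/\log N)$.

In a labeling that is not bad, each $M_v$ has fewer than $\nu$ chromosomes. Merge them by 2-breaks into a genome $G_v$. Each arc counted by $h(G_u,G_v)$ closes to a cycle containing a gene edge, and at most $4\nu$ of these disjoint cycles use a new edge. Hence $h(G_u,G_v)\le5\nu$, and (1) gives

$$d_{\rm inv}(G_u,G_v)\le d(M_u,M_v)+7\nu+2.$$

Sum over the edges.

(b) Take the decomposition with $R=\sqrt{\log N}$, and give the vertices of $S$ their true genomes. This raises the DCJ score by at most $3N|S|$. It also splits $T$ into fewer than $2n$ edge-disjoint binary trees, each with at most $R+2$ leaves, and with $O(n)$ leaves in total. Each is an instance of the model, so (a) applies to it. The total loss is $O(nN/R+nRN/\log N)$. ∎

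## 5 Learning Lineages

Consider a labeled binary tree and an extremity $x$. Delete the tree edges across which the partner of $x$ changes. The remaining components partition the taxa into the *lineages* of $x$. Distinct lineages span vertex-disjoint subtrees.

The *shape* of the labeling consists of the tree and the $2N$ sets of deleted edges. Assume that $N\ge\log n$. Then there are at most $(2n)^n2^{4nN}\le C^{nN}$ shapes.

We write $|\pi|$ for the number of classes of a partition, and $\pi\vee\pi'$ for the finest common coarsening of two partitions.

**Lemma 13.** *Fix a shape with lineage partitions $\pi_x$, and fix any other partitions $\pi'_x$ of the taxa. Let*

$$r=\sum_x\big(|\pi_x|-|\pi_x\vee\pi'_x|\big).$$

*At most $C^{nN}N^{N+\ell-r/4}$ labelings have this shape, have length $\ell$, and give each $x$ a constant partner on every class of $\pi'_x$.*

*Proof.* For each $x$, merge components that meet a common class of $\pi'_x$ into *groups*. The partner of $x$ is constant on each group.

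Order the vertices from a root, with parents first. Call $x$ *forced* at $v$ if its partner changes on the edge above $v$, but its group at $v$ contains an earlier vertex. The top vertex of every component but the first in each group is of this kind. So there are exactly $r$ forced pairs $(x,v)$.

List the matching at the root. At a later vertex $v$ with parent $u$, the edges at unchanged or forced extremities are already known. On each cycle of $M_u\cup M_v$ that has unknown edges, list all of them but one.

A cycle with $m\ge2$ edges of $M_v$, of which $i$ are known, needs $\max(m-i-1,0)\le m-1-i/2$ listed edges. Over the whole tree, such cycles have at least $r/2$ known edges. So we list at most $N+\ell-r/4$ edges. ∎

Now let $\pi_x$ be the lineages of the true labeling. For another labeling $M'$ with lineages $\pi'_x$, let $\Delta(M')$ be the total number, over all $x$, of classes of $\pi_x$ that are not classes of $\pi'_x$.

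**Proposition 3.** *Suppose that all lengths are at most $g$ and that $N\ge\log n$. With probability at least $1-3e^{-nN}$, every labeling $M'$ of every binary tree with leaves $L$ satisfies*

$$\ell(M')\ge{\rm MP}_T+\Delta(M')/4-CnN/\log N.$$

*Proof.* Define $r$ as in Lemma 13, and define $r'$ with the roles of $\pi_x$ and $\pi'_x$ exchanged.

Suppose that a class of $\pi_x\vee\pi'_x$ contains $i$ classes of $\pi_x$ and $i'$ classes of $\pi'_x$. Unless $i=i'=1$, we have $i\le2(i-1)+(i'-1)$. Hence $\Delta\le2r+r'$.

Fix a pair of shapes. By Lemmas 1 and 13, the probability that the true labeling has the first shape, while some labeling of the second shape has the same leaves, is at most $C^{nN}N^{-r/4}$. A union bound over pairs of shapes gives $r\le CnN/\log N$ for all $M'$, except with probability $e^{-nN}$.

Next fix both shapes and a length $\ell$. By Lemma 13, at most $C^{nN}N^{N+\ell-r'/4}$ data sets arise both from a labeling of the first shape and from a labeling of the second shape with length $\ell$. Among them, consider the typical ones with

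$${\rm MP}_T\ge\ell-r'/4+C_2nN/\log N.$$

By Theorem 4, their total probability is at most $C^{nN}e^{-C_2nN}$. Take $C_2$ large, and take a union bound over the shapes and $\ell$.

Outside the exceptional events, $\ell(M')\ge{\rm MP}_T+r'/4-CnN/\log N$. Now substitute $r'\ge\Delta-2r$. ∎

*Proof of Theorem 2.* Call two taxa *close* if their path in $T$ has at most $2\log_2n+2$ edges. In a rooted binary tree, every vertex has a descendant leaf within $\log_2n$ edges. By induction, the close pairs therefore connect all the taxa on either side of any edge of $T$.

Let $T'\ne T$, and choose an internal edge $e$ of $T$ whose split is absent from $T'$. The two sides of $e$ span intersecting subtrees of $T'$. So there are a close pair $a,b$ on one side and a close pair $a',b'$ on the other whose paths meet in $T'$.

Apply Lemma 3 to every such choice of pairs, with $E_0$ the union of their paths in $T$ and with $E_1=\{e\}$. Except with probability $o(1/N)$, each choice has at least $fn^{-C}N$ extremities for which $a,b$ lie in one true lineage and $a',b'$ lie in another.

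Those two lineages cannot both be lineages of a labeling of $T'$. Thus every labeling of every $T'\ne T$ has $\Delta\ge fn^{-C}N$. By Proposition 3 and Lemma 12(a),

$${\rm MP}_{T'}-{\rm MP}^{\rm inv}_T\ge\tfrac14fn^{-C}N-Cn^2N/\log N.$$

This is positive under the hypothesis of the theorem, with a large enough exponent. Since ${\rm MP}\le{\rm MP}^{\rm inv}$ on every tree, the conclusion holds for both scores. ∎

*Proof of Theorem 3.* Let $T'$ be most parsimonious, with optimal labeling $M'$. For either score, $\ell(M')\le{\rm MP}^{\rm inv}_T$. By Proposition 3 and Lemma 12(b),

$$\Delta(M')\le CnN/\sqrt{\log N}.\tag{3}$$

Take the decomposition with $R=\lceil8/\epsilon\rceil$. Consider two vertex-disjoint paths of $T$, joining taxa $a,b$ and $a',b'$, each with at most $R$ vertices. Apply Lemma 3 with $E_0$ the edges of the two paths and $E_1$ all other edges that touch them.

This gives at least $\delta N$ extremities for which both $\{a,b\}$ and $\{a',b'\}$ are exactly true lineages, where $\delta=(\gamma f)^{4R}$. When $N/\log n$ is large, it holds for all such pairs of paths simultaneously, and the total failure probability is at most $1/n$.

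Let $\Delta_{ab}$ count the extremities for which $\{a,b\}$ is a true lineage but not a lineage of $M'$. If the two paths meet in $T'$, then $\Delta_{ab}+\Delta_{a'b'}\ge\delta N$.

Call a component of $T-S$ *bad* if it contains taxa $a,b$ with $\Delta_{ab}\ge\delta N/2$, and *good* otherwise. By (3), there are at most $2Cn/(\delta\sqrt{\log N})$ bad components. For large $N$, they contain at most $\epsilon n/2$ taxa.

Any two disjoint paths between taxa, each lying within a good component, remain disjoint in $T'$. Hence each good component has the same quartets in both trees, and so the same topology. Different good components span disjoint subtrees of $T'$.

The taxon sets of the good components, together with the remaining taxa as singletons, thus form an agreement forest. It has at most $4n/R+1+\epsilon n/2\le\epsilon n+1$ parts. ∎

## 6 Discussion

The attraction in Theorem 1 does not come from independent lineages creating the same adjacency. The counting method shows that such coincidences are harmless at that scale. It comes from ancestors that parsimony is free to invent, which exploit the cycles present in any random breakpoint graph. A faster search for the optimum cannot remove it. This gives a statistical reason, in addition to the computational one in [1], to work directly with conserved adjacencies when edges are long.

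Our results are asymptotic and concern the exact optimum. The constants are far too weak to predict what happens with 37 mitochondrial genes, and we have run no experiments.

Three questions remain open here. First, our lower bound uses edges of length $O(1/\log N)$. We do not know whether parsimony needs $\exp(n^{\Omega(1)})$ genes for some fixed $f$ and $g$, which would match Theorem 2 in its dependence on $n$. Second, for small $g$, it may be possible to strengthen Theorem 3 to exact recovery from $O(\log n)$ genes. Third, we have not shown that $1/2$ is the shortest branch length at which attraction of order $N/\log N$ occurs.
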